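# Critical Memory Dimension for Optimal Estimation and Tracking in the High-Resource Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Organisms follow environments that have more degrees of freedom than their memories. We determine how many memory variables this requires in the resource-limited estimation theory of Tottori and Kobayashi. We fix the dimensions and let the product $\varepsilon$ of the memory noise and the memory control weight tend to zero. The environment is an $n$-dimensional stationary diffusion with nonlinear Lipschitz drift, nondegenerate additive noise, and finite moments. The sensor is regular and uniformly informative, and need not be Gaussian. We show that the optimal cost of an unlimited memory is $(C_*+o(1))\varepsilon^{1/3}$, with an explicit constant $C_*$. We then prove that a memory with $d$ variables and time-dependent control attains this leading cost if and only if $n<4d$. For $n\ge4d$, its optimal cost is $\varepsilon^{2d/(n+2d)+o(1)}$. The lower bounds cover nonlinear strategies. The upper bounds use a periodic multiscale code, which becomes time-independent if one more variable is added. The same results hold for the excess cost of linear-quadratic-Gaussian target tracking.

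## I. Introduction

A cell or a neural circuit keeps its sensory past in a few noisy variables. The environment usually has more variables than that, and the Bayesian posterior of even a scalar nonlinear system may have no finite-dimensional representation [4]. How many memory variables does an organism need?

Tottori and Kobayashi formulated a theory in which this question is precise [1,2]. The memory is a controlled diffusion of fixed dimension, and its control is charged together with the estimation error. The theory thus describes three resources: capacity, accuracy, and energy. Their examples, and their later analytical study [3], have one environmental variable, one memory variable, and linear strategies. The role of capacity was therefore left open, and Ref. [1] names the compression of a high-dimensional environment into a low-dimensional memory as a future problem. The optimality conditions of Ref. [1] do not settle it, because they are only necessary. As in Witsenhausen's problem [5], nonlinear strategies may be much better than linear ones.

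Related theories address parts of the question. Information-constrained control charges for bits and does not count memory variables [6,7]. Analog coding can reduce the dimension of a signal [8,9], but the receiver remembers at no cost. In small-noise regimes, Kalman-type approximations of nonlinear filters are asymptotically optimal [10], but they use at least as many variables as the environment and are computed without noise.

In this paper, we solve the capacity problem in the high-resource limit, for nonlinear diffusions with additive noise and regular, uniformly informative sensors. We obtain the exact leading cost of an unlimited memory. We then show that, with time-dependent control, **$d$ memory variables attain this cost exactly when the environment has fewer than $4d$ variables**. On the other side of the threshold, we determine the exponent of the optimal cost. To our knowledge, neither the threshold nor the exponent was known, even for linear Gaussian environments.

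Several ingredients are classical. One lower bound uses the path perturbation of Bobrovsky and Zakai [11], and the other uses a Fano-type change of measure. The construction draws on digit interleaving [8], zooming quantizers [12], and nested neural codes [13]. Its new element is a code that contracts before each update and expands afterwards. This allows one variable to maintain $N$ states, rewritten once per unit time, with a control power close to $N$.

Section II reviews the theory of Ref. [1], and Sec. III states the main theorem. Sections IV and V apply it to multidimensional versions of the two minimal models of Ref. [1]. Section VI discusses its scope. Appendices A and B prove the lower bounds, Appendices C and D give the construction, and Appendix E treats tracking.

## II. Optimal Estimation Theory with Resource Limitations

The state $x_t\in\mathbb R^n$, observation $y_t$, and memory $z_t\in\mathbb R^d$ follow

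$$dx_t=b(x_t)dt+\sigma d\omega_t,\qquad y_t\sim p(y|x_t),\qquad dz_t=v_tdt+\sqrt F\,d\xi_t. \tag{1}$$

Here $\omega$ and $\xi$ are independent standard Wiener processes, $\sigma$ is an $n\times n$ matrix, and $z_0$ is an independent Gaussian vector. A strategy consists of a state estimator $\hat x(t,y,z)$ and a memory control $v(t,y,z)$.

We write $\langle\cdot\rangle_x$ for the average over $y\sim p(y|x)$. The observation is drawn afresh at each instant. As in the Fokker–Planck equation of Ref. [1], Eq. (1) therefore means that the memory drift is

$$h(t,x,z):=\langle v(t,y,z)\rangle_x .$$

With $Q\succ O$, $M>0$, and $\|x\|_Q^2:=x^\top Qx$, the objective function is

$$J:=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\big\langle\|x_t-\hat x\|_Q^2+M|v|^2\big\rangle_{x_t}dt. \tag{2}$$

A measurable strategy is *admissible* if $\langle|\hat x|^2+|v|^2\rangle_x\le C_T(1+|x|^2+|z|^2)$ for $t\le T$, where $C_T$ may depend on the strategy. Girsanov's theorem then gives a unique weak solution of Eq. (1).

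We compare three optimal costs:

- $J_d$ is the infimum of $J$ over admissible strategies with $d$ memory variables.
- $J_d^{\rm aut}$ is the infimum over those that do not depend explicitly on $t$.
- $J_\infty$ is the infimum over all $d$ when $\hat x$ and $v$ may also depend on the entire past of $z$. In the growth condition, $|z|$ is then replaced by $\sup_{u\le t}|z_u|$.

The last class can use the exact Bayesian posterior given the memory record. Clearly $J_\infty\le J_d\le J_d^{\rm aut}$.

Rescaling $z$ by $\sqrt F$, we set $F=1$ and replace $M$ by

$$\varepsilon:=MF.$$

The high-resource limit is $\varepsilon\to0$. We call $\langle|v|^2\rangle$ the *power* and its time integral the *energy*.

## III. Critical Memory Dimension

### A. Problem Formulation

Let $s(y|x):=\nabla_x\log p(y|x)$ be the score and $I(x):=\langle ss^\top\rangle_x$ the Fisher information. We make four assumptions.

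**(A1)** The drift $b$ is $C^1$ with bounded derivative, and $D:=\sigma\sigma^\top\succ O$. The state is stationary, and its law $\pi$ has moments of all orders.

**(A2)** The map $x\mapsto\sqrt{p(\cdot|x)}$ is continuously differentiable in $L^2$. The matrix $I(x)$ is uniformly continuous, and $I$ and $I^{-1}$ are bounded.

**(A3)** Uniformly in $x$ and $m$, with $r:=|x-m|$,

$$\langle s(y|m)\rangle_x=I(m)(x-m)+O(r^2),\qquad \langle s(y|m)s(y|m)^\top\rangle_x=I(m)+O(r+r^2),$$

and ${\rm KL}\big(p(\cdot|x)\,\|\,p(\cdot|m)\big)=O(r^2)$.

**(A4)** Some statistic $g_0(y)\in\mathbb R^{n_0}$ has bounded conditional variance, and its mean $H(x):=\langle g_0\rangle_x$ is bi-Lipschitz onto its image.

For example, (A2)–(A4) hold for $y\sim\mathcal N(H(x),E)$ if $E\succ O$ and $H$ is bi-Lipschitz with bounded second derivatives. They remain valid after adding finitely many conditionally independent Poisson receptors whose rates are bounded in $C^2$ and bounded away from zero.

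We define

$$c(x):=\min_{\Lambda\succ O}\Big\{{\rm tr}(Q\Lambda^{-1})+{\rm tr}\big(I(x)^{-1}\Lambda D\Lambda\big)\Big\},\qquad C_*:=\int c(x)\,\pi(dx). \tag{3}$$

### B. Optimal Cost

**Theorem 1.** *Assume (A1)–(A4), fix $n,d\ge1$, and let $\varepsilon\to0$.*

*(i) The unlimited memory has cost $J_\infty=(C_*+o(1))\varepsilon^{1/3}$.*

*(ii) If $n<4d$, then $J_d/J_\infty\to1$. If $n=4d$, then $\liminf J_d/J_\infty>1$. If $n>4d$, then $J_d/J_\infty\to\infty$.*

*(iii) If $n\ge4d$, there is $c_1>0$ such that*

$$c_1\varepsilon^{2d/(n+2d)}\le J_d\le\varepsilon^{2d/(n+2d)-o(1)}.$$

*(iv) The upper bounds on $J_d$ in (ii) and (iii) also hold for $J^{\rm aut}_{d+1}$.*

The smallest memory dimension that attains the unlimited-memory cost is thus $\lfloor n/4\rfloor+1$. For time-independent strategies, it is this number or the next one.

The proof separates the power into a fluctuating part and a mean part:

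$$e(t):=\mathbb E\langle\|x_t-\hat x\|_Q^2\rangle_{x_t},\qquad V(t):=\mathbb E\langle|v-h|^2\rangle_{x_t},\qquad P(t):=\mathbb E|h|^2.$$

With bars denoting averages over $[0,T]$, the average cost is $\bar e+\varepsilon\bar V+\varepsilon\bar P$. Sensing requires $V$, whereas storage requires $P$.

**Proposition 1.** *For every admissible strategy and every $T\ge2$,*

$$\bar e+\varepsilon\bar V\ge(C_*-o(1))\varepsilon^{1/3}, \tag{4}$$

$$\bar e^{\,n/2}(1+\bar P)^d\ge c_0. \tag{5}$$

*Neither the $o(1)$ term nor $c_0>0$ depends on $T$ or on the strategy. Equation (4) is uniform in $d$ and also holds for the history-dependent strategies defining $J_\infty$.*

**Proposition 2.** *Fix $\vartheta>0$. For every sufficiently small $\delta$, there is an admissible strategy with $d$ variables whose long-time averages satisfy*

$$\bar e\le\Big(\tfrac23C_*+\vartheta\Big)\delta^2,\qquad \bar V+\bar P\le\Big(\tfrac13C_*+\vartheta\Big)\delta^{-4}+\delta^{-\max(n/d,\,2)-\vartheta}. \tag{6}$$

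*There is also a time-independent strategy with $d+1$ variables that satisfies these bounds.*

*Proof of Theorem 1.* If $n<4d$, take $\delta=\varepsilon^{1/6}$ and $\vartheta$ small. The last term of Eq. (6) is then $o(\delta^{-4})$, so $J_d\le(C_*+o(1))\varepsilon^{1/3}$. Together with Eq. (4), this proves (i) and the first case of (ii).

If $n\ge4d$, take $\delta^2=\varepsilon^{2d/(n+2d)}$. Then $\varepsilon\delta^{-4}\le\varepsilon\delta^{-n/d}=\delta^2$, which gives the upper bound in (iii). Both choices of $\delta$ also prove (iv).

For the converse, let $j$ be the average cost of any strategy on $[0,T]$. Equation (4) gives $j\ge\varepsilon$, so Eq. (5) gives $j^{n/2}(2j/\varepsilon)^d\ge c_0$. This proves the lower bound in (iii) and the last case of (ii).

Finally, let $n=4d$ and $j\le2C_*\varepsilon^{1/3}$. Equation (5) yields

$$\varepsilon\bar P\ge c_0^{1/d}(2C_*)^{-2}\varepsilon^{1/3}-\varepsilon.$$

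Adding this to Eq. (4) proves the remaining case of (ii). ∎

### C. Origin of the Threshold

A heuristic count explains the number four. To track a diffusion with resolution $\delta$, the agent must measure it once per time $\delta^2$. Each measurement costs energy $\delta^{-2}$, so sensing needs power $\delta^{-4}$.

With power $P$, a memory variable can travel a distance $P^{1/2}$ in unit time and can be held against noise within a distance $P^{-1/2}$. It therefore offers about $P$ states. Representing $\delta^{-n}$ environmental states in $d$ variables needs $P\approx\delta^{-n/d}$. Storage is negligible compared with sensing exactly when $n/d<4$.

## IV. Application to Biological Information Processing

We consider a cell that senses $n$ fluctuating ligands:

$$dx_t=-x_tdt+\sigma d\omega_t,\qquad y_t\sim\mathcal N(x_t,E),\qquad D,E\succ O.$$

For $n=d=1$, this is the stationary estimation model of Ref. [1]. Theorem 1 applies with $I=E^{-1}$. If $Q$, $D$, and $E$ commute, Eq. (3) gives

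$$J_\infty\sim3\,{\rm tr}\Big[\big(MFQ^2DE/4\big)^{1/3}\Big]. \tag{7}$$

A single memory variable with time-dependent control attains this cost for one, two, or three ligands, and fails to do so for four.

Nonlinearity is essential whenever $d<n$. If $v$ is affine in $(y,z)$, then $(x_t,z_t)$ is Gaussian. The precision of $x_t$ given $(y_t,z_t)$ is $2D^{-1}+E^{-1}$ plus a positive semidefinite matrix of rank at most $d$. Evaluating it on a null vector of that matrix gives

$$e(t)\ge\frac{\lambda_{\min}(Q)}{\|2D^{-1}+E^{-1}\|}.$$

Thus linear memory controls, including those given by the Riccati equations of Ref. [1], leave an error that does not vanish as $\varepsilon\to0$. The optimal cost vanishes for every $d\ge1$.

## V. Application to Biological Decision-Making

We next consider the $n$-dimensional version of the target tracking problem of Ref. [1]:

$$dx_t=u_tdt+\sigma d\omega_t,\qquad y_t\sim\mathcal N(x_t,E),\qquad u_t=u(t,y_t,z_t).$$

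The initial state is Gaussian, and the running cost is $x^\top Qx+u^\top Ru+M|v|^2$, with $D,E,Q,R\succ O$. The conventions of Sec. II apply with $u$ in place of $\hat x$. Let $\Pi\succ O$ solve $\Pi R^{-1}\Pi=Q$. The optimal cost with a completely observed state is ${\rm tr}(\Pi D)$.

**Theorem 2.** *After ${\rm tr}(\Pi D)$ is subtracted from each optimal cost, all assertions of Theorem 1 hold for this tracking problem. The constant $C_*$ is the minimum in Eq. (3) with $I=E^{-1}$.*

In particular, the critical dimension is unchanged, and the leading excess cost of an unlimited memory does not depend on $R$.

## VI. Discussion

The high-resource limit has two regimes. When $n<4d$, the sensor limits performance, and neither more variables nor perfect recall of the memory record improves the leading cost. When $n>4d$, capacity limits performance, and the exponent depends only on $n/d$.

Reference [1] suggested that a small memory might represent many signals through its dynamics. The construction here is one such mechanism. It stores coarse and fine information in nested attractors, refreshes each scale at its own rate, and coordinates these operations with a clock.

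The results have several limits. They are asymptotic, and the construction may need very small $\varepsilon$ to be useful. The model charges for the magnitude of the control but not for its complexity, so we do not claim that cells use this particular code. We have not determined the subpolynomial factor in Theorem 1(iii), or for which $n$ a time-independent strategy needs the extra variable.

## Appendix A: Lower Bound from the Cost of Sensing

This appendix proves Eq. (4). We put $\delta:=\varepsilon^{1/6}$. Constants $C$ may change from line to line.

We use the following standard consequence of (A2) [14, Chap. I, Sec. 7]. If $\langle|f|^2\rangle_x$ is locally bounded, then $\langle f\rangle_x$ is $C^1$ and satisfies the Cramér–Rao inequality

$$\nabla\langle f\rangle_x\,I(x)^{-1}\,(\nabla\langle f\rangle_x)^\top\preceq{\rm Cov}_x(f). \tag{8}$$

All gradients are taken in $x$.

### 1. Local optimization

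The function minimized in Eq. (3) is strictly convex, and it diverges at the boundary of the positive definite cone and at infinity. Its minimizer $\Lambda(x)$ is therefore a continuous function of $I(x)$. Hence $\Lambda$ and $\Lambda^{-1}$ are bounded, and $c$ is bounded and uniformly continuous.

Put $G:=D\Lambda$ and $W:=\Lambda^{-1}Q\Lambda^{-1}$. Since $G$ is similar to $\sigma^\top\Lambda\sigma$, we have $\|e^{-uG}\|\le Ce^{-u/C}$. The stationarity condition for Eq. (3) is $W=GI^{-1}+I^{-1}G^\top$. It implies

$$\int_0^\infty e^{-uG}We^{-uG^\top}du=I^{-1},\qquad {\rm tr}(Q\Lambda^{-1})=\tfrac23c,\qquad {\rm tr}(I^{-1}\Lambda D\Lambda)=\tfrac13c. \tag{9}$$

### 2. Reduction to a short window

Divide time into windows of length $\delta$. Take one window, call it $[0,\delta]$, and condition on the past up to its start. In the rest of this appendix, $e$ and $V$ are the conditional quantities, and $c,\Lambda,G,W$ are evaluated at $x_0$.

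It suffices to prove, uniformly for $|x_0|\le\delta^{-1/2}$, that

$$\int_0^\delta(e+\varepsilon V)\,dt\ge(c-o(1))\delta^3. \tag{10}$$

Averaging over $x_0\sim\pi$ and summing over the windows then gives Eq. (4). We may assume that the left side of Eq. (10) is at most $C\delta^3$. Thus $\int_0^\delta V\le C\delta^{-3}$.

Let $\tau$ be the exit time of $x$ from the ball $\|x-x_0\|_Q\le\delta^{1/4}$. The drift in this ball is $O(\delta^{-1/2})$, so

$$\mathbb P(\tau\le\delta)\le C\exp(-\delta^{-1/2}/C).$$

Project $\hat x$ onto the ball in the $Q$-norm, and let $\chi$ be the average of the projection over $y$. Put $\zeta_t:=x_t-\chi$. The projection is a contraction, so Jensen's inequality and Eq. (8) give

$$\mathbb E\big[\|\zeta_t\|_Q^2;\,\tau>t\big]\le e(t),\qquad \mathbb E|\nabla\chi|^2\le Ce(t),\qquad \mathbb E|\zeta_t|^4\le C. \tag{11}$$

### 3. Perturbation of the state path

Fix $t\in[\delta^{3/2},\delta]$ and define

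$$\Phi(u):=e^{-(t-u)G/\delta^2}-e^{-tG/\delta^2},\qquad 0\le u\le t.$$

Then $\Phi(0)=O$, and the second term is smaller than every power of $\delta$.

For $a\in\mathbb R^n$, the shifted process $(x_u+\Phi(u)a,\,z_u)$ has drifts $b(x-\Phi a)+\Phi'a$ and $h(u,x-\Phi a,z)$. By Girsanov's theorem, its law has a density $L_a$ with respect to the original law. The gradient of $L_a$ at $a=0$ is $S(t)$, where

$$S(r):=\int_0^r(\Phi'-\nabla b\,\Phi)^\top\sigma^{-\top}d\omega_u-\int_0^r\Phi^\top\nabla h^\top d\xi_u.$$

Differentiating the expectation of $x_t-\chi$ under the shifted law gives

$$\mathbb E[\zeta_tS(t)^\top]=({\rm Id}-\mathbb E\nabla\chi)\,\Phi(t). \tag{12}$$

To justify the differentiation, note that $\nabla h$ has linear growth by Eq. (8). Given the past, $\sup_{u\le t}(|x_u|+|z_u|)$ has Gaussian tails by Gronwall's inequality. Hence $\mathbb EL_a^4$ is bounded for small $a$, and $(L_a-1)/|a|$ is bounded in $L^2$ by the Itô isometry. This provides uniform integrability.

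### 4. Derivation of the bound

Put $k:=\delta^2\Lambda^{-1}S(t)$. Equations (9), (11), and (12) give

$$2\mathbb E[\zeta_t^\top Qk]\ge\Big(\tfrac43c-o(1)-C\sqrt{e(t)}\Big)\delta^2.$$

Since $\mathbb E|S(t)|^2\le C(\delta^{-2}+\int_0^\delta V)\le C\delta^{-3}$, Hölder's inequality shows that the event $\tau\le t$ contributes $o(\delta^2)$ to the left side. On its complement, we use $2\zeta_t^\top Qk\le\|\zeta_t\|_Q^2+\|k\|_Q^2$. With $C\delta^2\sqrt e\le\delta e+C^2\delta^3$, we obtain

$$(1+\delta)e(t)+\delta^4\,\mathbb E\big[S(t\wedge\tau)^\top WS(t\wedge\tau)\big]\ge\Big(\tfrac43c-o(1)\Big)\delta^2. \tag{13}$$

By the Itô isometry, the expectation in Eq. (13) is the sum of an $\omega$ part and a $\xi$ part. For the $\omega$ part, Eq. (9) gives

$$\int_0^t{\rm tr}(D^{-1}\Phi'W\Phi'^\top)\,du\le\delta^{-2}\,{\rm tr}(D^{-1}GI^{-1}G^\top)=\tfrac13c\,\delta^{-2}.$$

Since $\mathbb E\int_0^t|\nabla b\,\Phi|^2du\le C\delta$, this part is at most $(c/3+o(1))\delta^{-2}$.

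The $\xi$ part is $\mathbb E\int_0^{t\wedge\tau}{\rm tr}(\nabla h\,\Phi W\Phi^\top\nabla h^\top)\,du$. We integrate it over $t$ and exchange the integrals. For $u<\tau$, Eq. (9) and the uniform continuity of $I$ give

$$\int_{\max(u,\delta^{3/2})}^{\delta}\Phi W\Phi^\top dt\preceq(1+o(1))\,\delta^2I(x_u)^{-1}.$$

By Eq. (8), the integrated $\xi$ part is at most $(1+o(1))\delta^2\int_0^\delta V$. Integrating Eq. (13) over $[\delta^{3/2},\delta]$ and using $\delta^6=\varepsilon$ proves Eq. (10). ∎

## Appendix B: Lower Bound from the Cost of Storage

This appendix proves Eq. (5). Put $\Delta:=1/(1+\bar P)$. By Markov's inequality on $[1,T]$, there is a time $t$ with

$$e(t)\le8\bar e,\qquad\int_{t-1}^tP\le8\bar P,\qquad\int_{t-\Delta}^tP\le8.$$

In particular, $\mathbb E|z_t-z_{t-1}|^2\le16\bar P+2d$. Take $r_x^2=C\bar e$ and $r_z^2=C(1+\bar P)$ with $C$ large. Then the event

$$\mathcal E:=\{|x_t-\hat x(t,y_t,z_t)|\le r_x,\ |z_t-z_{t-1}|\le r_z\}$$

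has probability at least $1/2$.

Define a reference law $\mathbb P'$ for $y_t$ and the paths on $[t-1,t]$ by three changes:

1. Remove the drift of $x$.
2. Remove the drift of $z$ during $[t-\Delta,t]$.
3. Draw $y_t$ from $p(y|x_{t-1})$.

Girsanov's theorem, (A1), and (A3) give

$${\rm KL}(\mathbb P\|\mathbb P')\le\frac12\int_{t-1}^t\mathbb E|\sigma^{-1}b|^2+\frac12\int_{t-\Delta}^tP+C\,\mathbb E|x_t-x_{t-1}|^2\le C. \tag{14}$$

By data processing, the left side is at least $\frac12\log(1/\mathbb P'(\mathcal E))-\log2$. Hence $\mathbb P'(\mathcal E)\ge1/C$.

Under $\mathbb P'$, the conditional density of $z_t$ given $y_t$, the state path, and the memory up to $t-\Delta$ is at most $(2\pi\Delta)^{-d/2}$. Therefore

$$\mathbb P'(\mathcal E)\le(2\pi\Delta)^{-d/2}\,\mathbb E'\int_{|z-z_{t-1}|\le r_z}\mathbf 1\{|x_t-\hat x(t,y_t,z)|\le r_x\}\,dz.$$

Given $(x_{t-1},z_{t-1},y_t)$, the state $x_t$ has law $\mathcal N(x_{t-1},D)$ under $\mathbb P'$, and this law has a bounded density. It follows that

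$$1/C\le C\Delta^{-d/2}r_z^d\,r_x^n\le C'(1+\bar P)^d\,\bar e^{\,n/2}.\qquad∎$$

## Appendix C: Implementation of a Stack in a Noisy Memory

This appendix shows that the memory can store a list of discrete entries at low power. Appendix D uses the list for estimation.

Let $\delta\to0$ and $\ell:=\log(1/\delta)$. A quantity is *polynomial* if it lies between $\delta^C$ and $\delta^{-C}$. We write $X\lesssim Y$ for $X\le\ell^CY$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is $O(\delta^m)$ for every $m$. These bounds will be uniform, so polynomially many such events hold simultaneously.

### 1. Problem formulation

A *stack* has a fixed number $L$ of entries $a_j\in\{-A_j,\dots,A_j\}^d$, where $A_j\ge\ell^3$. The entries have periods $1\ge T_1\ge\dots\ge T_L$, each an integer multiple of the next. All $A_j$ and $T_j$ are polynomial.

A *program* specifies an update at each $t\in T_L\mathbb Z$. An update has indices $k\le k'$ with $t\in T_k\mathbb Z$. It sets $a_k,\dots,a_L$ to zero and then writes $a_k,\dots,a_{k'}$ in order. The program repeats in cycles of length $T_1$, and each cycle begins with $k=1$.

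A write of $a_j$ uses a statistic $g(y)\in\mathbb R^d$. This statistic may depend on $t$ and $a_1,\dots,a_{j-1}$, and it satisfies $\langle|g|^2\rangle_x\le\delta^{-C}(1+|x|^2)$. The write is *in range* if $|\langle g\rangle_{x_u}|_\infty\le A_j/(4\ell)$ while it lasts.

We put

$$N_j:=\prod_{i=j}^L(10A_i),\qquad N_{L+1}:=1,\qquad P_0:=\max_j\frac{N_j}{T_j},\qquad A:=\max_jA_j.$$

We implement the program as a cyclic list of *steps*. Each step has a nominal duration and a time-independent control. Program time is paused during updates.

To allow for a noisy clock, call a timing *regular* if each step lasts its nominal duration times $1+O(1/A)$, and successive steps are separated by gaps of length at most $\delta^{C_2}$. During a gap, either adjacent control may act. The constant $C_2$ is chosen last and is large. The exact timing is regular.

**Lemma 1.** *There is an implementation with $\lesssim P_0T_1$ steps per cycle that has the following property. Fix a regular timing of one cycle and any initial memory state, and suppose that $|x_u|\le\delta^{-1}$ throughout the cycle w.o.p. Then, w.o.p., the following hold as long as the writes are in range.*

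*(a) Each update lasts at most $\delta^{10}T_L$. During every step between updates, the entries can be read from $z$.*

*(b) A write produces*

$$a_j/\ell=\bar g+\nu+O(1/\ell). \tag{15}$$

*Here $\bar g$ is the time average of $\langle g\rangle_{x_u}$ during the write, and $\nu\sim\mathcal N(0,{\rm Id})$ is the normalized increment of $\xi$. The energy of the write is $1+o(1)$ times the time average of $\langle|g|^2\rangle_{x_u}$.*

*(c) If the preceding cycle also succeeded, the remaining energy of the cycle is $\lesssim P_0T_1$.*

### 2. Attraction to a discrete set

Let $\Gamma\subset\mathbb R$ be a discrete periodic set with polynomial period, and let $\tau$ be polynomial. An *attraction step* of duration $\tau$ applies, on each memory axis, the control

$$v=-\kappa\,(z-\text{nearest point of }\Gamma),\qquad\kappa:=\ell^2/\tau.$$

Consider one axis, and put $r_t:={\rm dist}(z_t,\Gamma)$ and $\varphi:=(r^2+1/\kappa)^{1/2}$. As a function of $z$, $\varphi$ has $|\varphi'|\le1$ and $\varphi''\le\sqrt\kappa$, apart from concave kinks. The Itô–Tanaka formula gives

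$$d\varphi\le(-\kappa\varphi+2\sqrt\kappa)\,dt+\varphi'd\xi.$$

W.o.p., both $\int\varphi'd\xi$ and the increment of $\xi$ stay below $\ell\sqrt\tau$ in absolute value up to time $2\tau$. Integration then gives $r_t\le r_0e^{-\kappa t}+C\ell\sqrt\tau$. Consequently, from any starting point and for any regular timing,

$$r_{\rm end}\le C\ell\sqrt\tau,\qquad \sup_t|z_t-z_0|\le r_0+C\ell^3\sqrt\tau,\qquad \int v^2dt\le C\Big(\frac{\ell^2r_0^2}{\tau}+\ell^6\Big). \tag{16}$$

### 3. Nested code

Let $\beta$ be a sufficiently high fixed power of $\delta$. Define $w_0^2:=1/P_0$ and

$$w_j(t)^2:=\frac1{P_0}\Big(\beta+\min_{1\le i\le j}\frac{{\rm dist}(t,T_i\mathbb Z)}{T_i}\Big),\qquad 1\le j\le L.$$

For $0\le j\le L$, put $\lambda_j:=N_{j+1}w_j$. On each axis, the sites of depth $j$ are

$$\Gamma_j(t):=\Big\{\sum_{i=0}^j\lambda_i(t)a_i:\ a_i\in\mathbb Z,\ |a_i|\le A_i\text{ for }i\ge1\Big\}.$$

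The digit $a_0$ is ignored in decoding. Since $\lambda_{j-1}\ge10A_j\lambda_j$, the descendants of a site of depth $j$ lie within $\lambda_j/9$ of it. Distinct sites of depth $j$ are at least $\lambda_j$ apart.

Write $w:=w_L=\lambda_L$. The bound $|(w_j^2)'|\le1/(P_0T_j)$ implies $|(w^2)'|\le1$. It also bounds the speed of every site by

$$\sum_jA_jN_{j+1}|w_j'|\le\sum_j\frac{N_j}{P_0T_jw_j}\le\frac Lw. \tag{17}$$

Direct integration gives

$$\int_0^{T_1}\frac{dt}{w^2}\le2LP_0T_1\log(1+1/\beta)\lesssim P_0T_1. \tag{18}$$

At an update with first index $k$, all $w_j$ with $j\ge k$ have contracted to $w_*:=\sqrt{\beta/P_0}$. Equation (18) shows that this contraction costs only a logarithmic factor.

### 4. Proof of Lemma 1

We maintain the following invariant: at the end of each holding step and each update, $z$ is within $O(\ell^{-3}w)$ of the site that represents the entries.

*Holding.* Divide the time between updates into pieces $[u,u']$ with $\int_u^{u'}dt/w^2\in[\ell^{-9},2\ell^{-9}]$. This is possible because the whole integral is at least $P_0T_L\ge1$. On each piece, use an attraction step to $\Gamma_L(u')$.

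On such a piece, $w$ changes by a factor $1+o(1)$, and the duration is of order $\ell^{-9}w^2$. The site moves by $O(\ell^{-9}w)$, by Eq. (17). By Eq. (16), the memory moves by $o(w)$, so its nearest site keeps the same digits. The invariant is restored with energy $\lesssim1$. By Eq. (18), a cycle has $\lesssim P_0T_1$ holding steps.

*Settling.* To *settle on $\Gamma$ at scale $\rho\ge w_*$*, apply attraction steps with durations $2^{-i}\rho^2\ell^{-9}$, $i=0,1,\dots$, ending with the first duration that is at most $w_*^2\ell^{-9}$. There are $O(\ell)$ steps. By Eq. (16), the memory ends within $O(\ell^{-3}w_*)$ of $\Gamma$. If $r_0\le\rho$, it moves by at most $r_0+o(\rho)$ and uses energy $\lesssim1$.

*Clearing.* To clear the entries from $k$ onward, settle on $\Gamma_{k-1}$ at scale $\rho=N_kw_*\le\lambda_{k-1}$. The memory starts within $(1/9+o(1))\rho$ of its ancestor site. It stays within $(2/9+o(1))\rho$ of that site and therefore settles there. For $k=1$, settling reaches $\Gamma_0$ from any starting point, so failures in earlier cycles do not persist.

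*Writing.* To write $a_j$, read the earlier entries from the nearest site of $\Gamma_{j-1}$ and select $g$. Apply

$$v=g(y)/\sqrt\tau\qquad\text{for the duration }\tau:=(\ell\lambda_j)^2.$$

For a write in range, the memory stays w.o.p. within $A_j\lambda_j/2\le\lambda_{j-1}/20$ of the parent site. The selected statistic therefore does not change. The final displacement is $\ell\lambda_j(\bar g+\nu+O(1/\ell))$, and the energy is as stated in (b).

Next, settle on $\Gamma_j$ at scale $\lambda_j$. This moves the memory by at most $\lambda_j$, to a child of the same parent, and proves Eq. (15).

An update lasts $O(\ell^2N_1^2w_*^2)$, which is at most $\delta^{10}T_L$ by the choice of $\beta$. It has $O(\ell)$ steps, and a cycle has $T_1/T_L\le P_0T_1$ updates. Finally, the power is at most $\delta^{-C}$ when $|x|\le\delta^{-1}$. For large $C_2$, a gap thus moves the memory by $O(\ell^{-10}w_*)$ w.o.p., and the gaps use negligible total time and energy. This proves (a)–(c). ∎

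### 5. Internal clock and long-time averages

The exact timing gives a strategy that is periodic in $t$. To remove $t$, add a memory variable $\theta$.

Cut each step dyadically, from its middle toward both ends, until the end pieces have durations in $[\delta^{C_2}/2,\delta^{C_2}]$. This gives $O(\ell)$ *ticks* per step. The durations $\tau_i$ of successive ticks differ by a factor of at most two.

Put $\Theta:=A\ell$. Assign to tick $i$ an interval of length $\Theta\sqrt{\tau_i}$ on the $\theta$ axis, on which $\theta$ has drift $\Theta/\sqrt{\tau_i}$. Extend this assignment periodically. The other variables use the control of the step that $\theta$ indicates.

Let $t_i$ be the first time at which $\theta$ reaches interval $i$. W.o.p., its noise oscillates by at most $\ell\sqrt{\tau_i}$ on $[t_i,t_i+2\tau_i]$. Because the drift is positive, $\theta$ can then retreat only into interval $i-1$, where its drift is at least $\Theta/(2\sqrt{\tau_i})$. It therefore stays in interval $i$ from time $t_i+2\tau_i/A$ until $t_{i+1}$, and

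$$t_{i+1}-t_i=\tau_i\,(1+O(1/A)).$$

The timing is thus regular w.o.p. Each tick uses energy $O(\Theta^2)$, so the clock uses power $\lesssim A^2P_0$. The clock is independent of the other noises, so Lemma 1 applies conditionally on its path.

For the strategies below, the cost rate is always at most $\delta^{-C}(1+|x|^2)$. The clock cycles have independent, identically distributed lengths with mean $(1+o(1))T_1$. Their moments are at most polynomial, since the clock drift is bounded below by a power of $\delta$. By the Cauchy–Schwarz inequality, all failure events contribute less than any power of $\delta$ to the expected cost of a cycle.

For any fixed tolerance, the probability that the number of cycles up to time $T$ exceeds its law-of-large-numbers value by that fraction decays exponentially in $T$. The costs of individual cycles have uniformly bounded second moments. A bound on the expected cost per cycle, divided by $(1-o(1))T_1$, therefore bounds the long-time average.

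## Appendix D: Construction of the Estimation Strategy

This appendix proves Proposition 2 by giving a stack program. We may assume $d\le n$, since extra variables can be left uncontrolled.

### 1. Scales and schedule

Fix $\gamma>0$ and integers $q\ge1$ and $K\ge2$. We first let $\delta\to0$ and choose these constants at the end. Put

$$B:=\lceil\delta^{-1/((q+2)d)}\rceil,\qquad \eta_p:=B^{-(p+2)d}\quad(0\le p\le q).$$

Then $\eta_q=(1-o(1))\delta$.

The stack consists of localization stages $0,\dots,q$, followed by a filtering stage. The entries of stage $p$ have period

$$K\gamma\delta^2B^{2d(q-p)}=(1+o(1))K\gamma\eta_p^2,$$

and the filtering entries have period $\gamma\delta^2$.

At each multiple of $K\gamma\delta^2$, the program finds the coarsest stage whose period divides that time. It clears the stack from that stage onward and rewrites it through stage $q$. At each of the $K-1$ intermediate update times, it writes the next $n$ filtering entries.

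By (A1), the following hold w.o.p. throughout a cycle:

- The state satisfies $|x|\le B$.
- It moves by $O(\ell\eta_p)$ during a period of stage $p$.
- It moves by $O(\ell\delta^5)$ during an update.

### 2. Localization

Stage $0$ has $n_0$ entries with $A_j=\lceil\ell^3B^{2d+1}\rceil$. They record the components of $g_0(y)/\eta_0$ on the first memory axis. Whenever an axis is unused, its statistic is zero. These writes are in range by (A4), and Eq. (15) gives a reading $\hat H=H(x)+O(\ell\eta_0)$. Choose $m$ to minimize $|H(m)-\hat H|$ subject to $|m|\le B$. Then $|m-x|=O(\ell\eta_0)$.

For the later stages, put

$$\psi(y,m):=I(m)^{-1}s(y|m).$$

Stage $p\ge1$ has $n$ entries with $A_j=\lceil\ell^3B\rceil$. Its $i$th entry treats state coordinates $i,\dots,i+d-1$ modulo $n$, one on each memory axis. Each coordinate is thus treated $d$ times.

When coordinate $\iota$ is treated for the $r$th time, set $\eta:=\eta_{p-1}B^{-r}$ and use the statistic $\psi_\iota(y,m)/\eta$. Here $m$ is the estimate decoded from the earlier entries. If the resulting digit is $a$, the new estimate of this coordinate is $m_\iota+\eta a/\ell$.

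We verify this procedure by induction. Before the write, the error of this coordinate is $O(\ell B\eta)$, and the full error is $O(\ell\eta_{p-1})$. Since $\ell^2\eta_{p-1}^2=o(\eta_p)$, (A3) gives

$$\langle\psi_\iota\rangle_x=x_\iota-m_\iota+o(\eta_p).$$

The write is therefore in range. By Eq. (15), the new error of the coordinate is $\eta(\nu+o(1))$, which is $O(\ell\eta)$ w.o.p. Stage $p$ thus ends with error $O(\ell\eta_p)$, and this bound persists throughout its period. At the end of stage $q$, each coordinate error is $\delta$ times a standard normal variable, up to $o(\delta)$.

By (A3), a write in stage $p\ge1$ uses energy at most $C_0\eta_p^{-2}$, with $C_0$ independent of $q,K,\gamma$. A write in stage $0$ uses $O(B^2\eta_0^{-2})$. Dividing by the periods, the localization writes have total average power at most

$$\Big(\frac{nC_0}{K\gamma}+o(1)\Big)\delta^{-4}. \tag{19}$$

### 3. Filtering

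Let $m$ be the estimate from stage $q$, and put $\Lambda:=\Lambda(m)$ and $G:=D\Lambda$. Let $X_i$ be the value of $(x-m)/\delta$ at the end of update $i$, where update $0$ is the one that wrote stage $q$.

At each update $i=1,\dots,K-1$, record the $n$ components of

$$g(y):=\sqrt\gamma\,\delta^{-1}\sigma^\top\Lambda\,\psi(y,m)$$

in $n$ entries with $A_j=\lceil\ell^3\rceil$. Since $X_i=O(\ell)$, these writes are in range. They give

$$Y_i=\sqrt\gamma\,\sigma^\top\Lambda X_i+\nu_i+o(1).$$

By (A3) and Eq. (9), one update uses energy $\gamma\delta^{-2}(c(m)/3+o(1))$. Stationarity and the uniform continuity of $c$ give $\mathbb Ec(m)=C_*+o(1)$. The filtering writes therefore have average power at most

$$\big(\tfrac13C_*+o(1)\big)\delta^{-4}. \tag{20}$$

Define functions of the stored entries by

$$\mu_0:=0,\qquad\mu_i:=\mu_{i-1}+\sqrt\gamma\,\sigma\big(Y_i-\sqrt\gamma\,\sigma^\top\Lambda\mu_{i-1}\big).$$

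After update $i$, the estimator is $\hat x:=m+\delta\mu_i$. During updates, it is zero, which adds $O(B^2\delta^{10})$ to the average error.

The scaled error $\zeta_i:=X_i-\mu_i$ satisfies, w.o.p.,

$$\zeta_i=({\rm Id}-\gamma G)(\zeta_{i-1}+\sqrt\gamma\,\sigma\nu_i')-\sqrt\gamma\,\sigma\nu_i+o(1).$$

The vectors $\nu_i'$ and $\nu_i$ are normalized increments of $\omega$ and $\xi$. They are independent standard normal vectors, independent of $(m,\zeta_0)$. The initial error satisfies $\mathbb E|\zeta_0|^2\le n+o(1)$.

For small $\gamma$, we have $\|({\rm Id}-\gamma G)^i\|\le Ce^{-i\gamma/C}$. Given $m$, the stationary covariance of the recursion without its $o(1)$ term solves

$$\Sigma_\gamma=({\rm Id}-\gamma G)(\Sigma_\gamma+\gamma D)({\rm Id}-\gamma G)^\top+\gamma D.$$

Since $G\Lambda^{-1}+\Lambda^{-1}G^\top=2D$, the solution is $\Sigma_\gamma=\Lambda^{-1}+O(\gamma)$, uniformly in $m$. The initial transient contributes $O(1/(K\gamma))$ to the average of $\mathbb E\|\zeta_i\|_Q^2$. State motion between updates contributes $O(\gamma)$. Equation (9) now yields

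$$\bar e\le\Big(\tfrac23C_*+O\Big(\gamma+\frac1{K\gamma}\Big)+o(1)\Big)\delta^2, \tag{21}$$

where the implied constant is independent of $q,K,\gamma$.

### 4. Cost of storage

Each stage $p\ge1$ multiplies $N_j$ by a factor $\lesssim B^n$. An entry in such a stage therefore has

$$\frac{N_j}{T_j}\lesssim B^n\Big(\frac{\eta_p}{\delta}\Big)^{n/d}\eta_p^{-2}\lesssim B^n\delta^{-\max(n/d,\,2)}.$$

For stage $0$, the same bound holds with an extra factor $B^{(2d+1)n_0}$. For the filtering entries, $N_j/T_j\lesssim\delta^{-2}$.

By Appendix C, all remaining power, including that of the clock, is

$$\lesssim A^2P_0\lesssim B^{C_1}\delta^{-\max(n/d,\,2)}, \tag{22}$$

where $C_1$ depends only on $n,d,n_0$.

Choose $q$ so large that $B^{C_1}\le\delta^{-\vartheta/2}$ for small $\delta$. Then choose $\gamma$ small and $K\gamma$ large. Equations (19)–(22) give Eq. (6).

Every possible decoded estimate is bounded by $\delta^{-C}$. Hence (A3) and (A4) give the growth bounds used in Appendix C, and both strategies are admissible. ∎

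## Appendix E: Details of the Application to Decision-Making

This appendix proves Theorem 2. Write $u=-R^{-1}\Pi\hat x$. Applying Itô's formula to $x^\top\Pi x$ and completing the square shows that the average cost on $[0,T]$ is

$${\rm tr}(\Pi D)+\bar e+\varepsilon(\bar V+\bar P)+\frac{\mathbb E[x_0^\top\Pi x_0]-\mathbb E[x_T^\top\Pi x_T]}{T}. \tag{23}$$

### 1. Lower bounds

We may restrict attention to strategies with $J\le{\rm tr}(\Pi D)+1$. The time average of $\mathbb E|x_t|^2$ is then bounded, so the last term of Eq. (23) vanishes along a sequence $T\to\infty$. It remains to verify Eqs. (4) and (5) for large $T$, with the state drift $b=-R^{-1}\Pi\langle\hat x\rangle_x$.

In Appendix A, $I$ and $c$ are now constant. We can therefore omit the ball, the projection, and the restriction on $x_0$, and take $\tau=\infty$. Stationarity is not needed. By Eq. (8), $\nabla b$ has linear growth, and on each window

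$$\mathbb E\int|\nabla b|^2dt\le C\int e\,dt\le C\delta^3.$$

This replaces the boundedness of $\nabla b$, and Eq. (4) follows.

In Appendix B, the time average of $\mathbb E|b|^2\le\mathbb E\langle|u|^2\rangle$ is bounded by a constant times the cost. After enlarging the constants, we can choose $t$ so that also $\int_{t-1}^t\mathbb E|b|^2\le C$. This gives Eq. (14), and Eq. (5) follows.

### 2. Upper bounds

Use the strategy of Appendix D, but replace $\hat x$ by $y$ whenever $|y-\hat x|>\ell$. For every memory state, the modified estimator satisfies $|\langle\hat x\rangle_x-x|\le\ell+C$. The state drift is thus $-R^{-1}\Pi x+O(\ell)$.

The matrix $R^{-1}\Pi$ has positive eigenvalues. Hence $x_t$ differs by $O(\ell)$, at all times, from a stable Ornstein–Uhlenbeck process driven by $\omega$. The moment and increment bounds used in Appendices C and D follow, and the last term of Eq. (23) vanishes. The only other use of stationarity was to average $c$, which is now constant.

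When the stack estimate is within distance one of $x$, the replacement occurs with probability at most $Ce^{-\ell^2/C}$. It therefore adds less than any power of $\delta$ to the error. Updates, gaps, and failures remain negligible as before, so Eq. (6) holds. The proof of Theorem 1 now applies to the excess cost. ∎

## References

[1] T. Tottori and T. J. Kobayashi, Theory for optimal estimation and control under resource limitations and its applications to biological information processing and decision-making, Phys. Rev. Research **7**, 043048 (2025); arXiv:2409.14003.

[2] T. Tottori and T. J. Kobayashi, Resource limitations induce phase transitions in biological information processing, Phys. Rev. Research **7**, L042012 (2025); arXiv:2409.14002.

[3] T. Tottori and T. J. Kobayashi, Theoretical analysis of resource-induced phase transitions in estimation strategies, arXiv:2511.10184.

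[4] M. Hazewinkel, S. I. Marcus, and H. J. Sussmann, Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem, Syst. Control Lett. **3**, 331 (1983).

[5] H. S. Witsenhausen, A counterexample in stochastic optimum control, SIAM J. Control **6**, 131 (1968).

[6] R. Fox and N. Tishby, Minimum-information LQG control, Part II: Retentive controllers, arXiv:1606.01947.

[7] V. Kostina and B. Hassibi, Rate-cost tradeoffs in control, arXiv:1612.02126.

[8] C. E. Shannon, Communication in the presence of noise, Proc. IRE **37**, 10 (1949).

[9] A. Khina, G. M. Pettersson, V. Kostina, and B. Hassibi, Multi-rate control over AWGN channels via analog joint source-channel coding, arXiv:1609.07715.

[10] J. Picard, Efficiency of the extended Kalman filter for nonlinear systems with small noise, SIAM J. Appl. Math. **51**, 843 (1991).

[11] B. Z. Bobrovsky and M. Zakai, A lower bound on the estimation error for certain diffusion processes, IEEE Trans. Inf. Theory **22**, 45 (1976).

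[12] R. W. Brockett and D. Liberzon, Quantized feedback stabilization of linear systems, IEEE Trans. Autom. Control **45**, 1279 (2000).

[13] A. Mathis, A. V. M. Herz, and M. B. Stemmler, Resolution of nested neuronal representations can be exponential in the number of neurons, Phys. Rev. Lett. **109**, 018103 (2012).

[14] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory* (Springer, New York, 1981).
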